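# Polynomial versus Exponential Property Testing for Acyclic Monadic Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falsity of a database query is constant query testable if it can be tested with a number of completion and size queries that depends only on the proximity parameter $\varepsilon$. Adler, Lutz, Manière, Przybyłko and Schulze recently established this for several recursive query languages. We ask how large the constant has to be, and prove a dichotomy for Boolean $\alpha$-acyclic monadic Datalog over bag databases. If a program is equivalent to a *reversible* one, whose recursion is stratified and can be run backwards, then $(1/\varepsilon)^{O(1)}$ queries suffice with one-sided error. For every other program in the class, the query complexity with one-sided error is $2^{(1/\varepsilon)^{\Theta(1)}}$. It is decidable which case applies. We also show that a regular path query without inverses is polynomially testable if its language is finite, and otherwise needs $2^{\Omega(\varepsilon^{-1/3})}$ queries, even with two-sided error.

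## 1 Introduction

Property testing promises information about a very large database at a cost that does not grow with the database. The value of this promise depends on how the cost grows with the desired accuracy. For dense graphs, the question of which properties can be tested at polynomial cost has become a subject of its own [11]. For recursive database queries it does not seem to have been raised.

We work in the model of Chen and Yoshida [6]. A tester may count the facts that match a partially specified tuple, and may sample one of them. It must distinguish databases on which a fixed query is false from those in which more than an $\varepsilon$-fraction of the facts must be deleted to make it false. Chen and Yoshida show that, for conjunctive queries and one-sided error, constantly many probes suffice exactly when the core is $\alpha$-acyclic. Adler et al. [1] add recursion. They give constant query testers for two-way regular path queries and for some $\alpha$-acyclic monadic Datalog (MDLog) programs. Their testers search for witnesses of length about $1/\varepsilon$, and the resulting bounds are at least exponential in $1/\varepsilon$.

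This paper determines when an exponential cost is necessary. We call a program *reversible* if it is stratified so that each rule uses at most one atom from the stratum of its head, and exchanging this atom with the head gives another rule of the program (Definition 2.1).

**Theorem 1.1.** *Let $\Pi$ be a Boolean $\alpha$-acyclic MDLog program, evaluated on bag databases.*

1. *If $\Pi$ is equivalent to a reversible program, then its falsity is testable with one-sided error using $(1/\varepsilon)^{O(1)}$ queries.*
2. *Otherwise there is a $\delta>0$ such that, for all small $\varepsilon$, every tester with one-sided error needs $2^{\varepsilon^{-\delta}}$ queries. In this case $2^{(1/\varepsilon)^{O(1)}}$ queries suffice.*
3. *It is decidable which case holds.*

In particular, no such program has quasi-polynomial but superpolynomial complexity with one-sided error. The upper bound in Point 2 serves to show that the lower bound has the right form. It also gives constant query testability of all Boolean $\alpha$-acyclic MDLog programs, which is left open in [1].

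We begin with regular path queries, where we prove that every infinite language without inverses needs $2^{\Omega(\varepsilon^{-1/3})}$ queries, even with two-sided error. The difficulty is that a tester can follow edges in both directions and sees exact degrees, so dead ends are hard to conceal.

We next give the testers. A stratum of a reversible program defines a reversible Markov chain on the database. Rounding its hitting probabilities yields a set of derived facts that is almost closed under the rules.

We then prove the general lower bound. Either the program simulates directed reachability, and the first result applies, or long paths in its derivations can be replaced by boundedly many reversible strata. In the latter case, a program without a reversible equivalent has databases that are polynomially far from falsity but contain only exponentially large witnesses.

**Related Work.** Yoshida and Kobayashi [16] already separate undirected from directed unreachability, with complexities polynomial and exponential in $1/\varepsilon$. They explore digraphs along outgoing edges, whereas completion queries also give incoming edges. Section 3 borrows two ideas from the matching lower bound of Behnezhad, Roghani and Rubinstein [2]: a hierarchy of decoy vertices, and a label guessing game on trees. Our graphs and our analysis of the game are different. Work on testing satisfiability of bounded-degree constraint problems [10, 15] classifies the dependence on the input size. Closure under reversal is the defining condition of symmetric Datalog [8]; monadic and layered fragments appear in [4, 5]. Lemma B.1 is an analogue, for monadic programs, of Kazda's treatment of path instances [12]. The passage from programs to templates and the use of high girth follow Feder and Vardi [9].

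## 2 Preliminaries

**Databases.** Schemas are finite and all their relations have positive arity, at most $\rho$. A *database* $D$ is a finite multiset of facts. We write $D(f)$ for the multiplicity of $f$, $|D|$ for the total multiplicity, and $\mathsf{adom}(D)$ for the set of constants. In a *sum* of databases, multiplicities add up. Homomorphisms and query answers ignore multiplicities.

**Regular Path Queries.** An *RPQ* is a regular language over binary relation symbols. A pair $(a_1,a_2)$ is an answer if some directed walk from $a_1$ to $a_2$ spells a word of the language.

**Datalog.** A Boolean *MDLog program* is a finite set of constant-free rules whose intensional (IDB) relations are unary, except for a nullary relation $\mathsf{goal}$ that occurs in no body. The relations of the schema are called EDB relations. The program is *$\alpha$-acyclic* if every body has a *join tree*, that is, a tree on its atoms in which the atoms containing any given variable are connected. From now on, "program" means Boolean $\alpha$-acyclic MDLog program.

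**Definition 2.1.** A program is *reversible* if its IDB relations can be ranked so that in every non-goal rule, either all IDB atoms of the body have lower rank than the head, or the following holds. The rule has the form $P(x)\leftarrow P'(y)\wedge\varphi$, the relations $P$ and $P'$ have equal rank, all IDB atoms of $\varphi$ have lower rank, and $P'(y)\leftarrow P(x)\wedge\varphi$ is also a rule.

**Example 2.2.** The following reversible program nests branching inside recursion. Its goal rule is $\mathsf{goal}()\leftarrow Q(x)\wedge C(x)$, and its other rules are
$$
\begin{aligned}
&P(x)\leftarrow A(x), && P(x)\leftarrow P(y)\wedge R(x,y), && P(y)\leftarrow P(x)\wedge R(x,y),\\
&Q(x)\leftarrow B(x), && Q(x)\leftarrow Q(y)\wedge S(x,y,z)\wedge P(z), && Q(y)\leftarrow Q(x)\wedge S(x,y,z)\wedge P(z).
\end{aligned}
$$

We may assume that each variable of a rule occurs in an EDB atom. If it does not, add an EDB atom that contains it once and otherwise has fresh variables, in all possible ways. This preserves equivalence, acyclicity and reversibility. The EDB part of a body is a *block*. Blocks are $\alpha$-acyclic, and $\ell$ bounds their number of atoms. A *match* is a homomorphism from a block to the database.

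**Property Testing.** Given a relation symbol and a tuple of constants and wildcards, a *size query* returns the number of matching fact copies. A *completion query* returns a uniformly random one, if there is any. A database $D$ is *$\varepsilon$-far* from falsifying $\Pi$ if $\Pi$ stays true after any deletion of at most $\varepsilon|D|$ fact copies. An *$\varepsilon$-tester* accepts with probability at least $2/3$ if $D\not\models\Pi$, and rejects with probability at least $2/3$ if $D$ is $\varepsilon$-far. It has *one-sided error* if it never rejects when $D\not\models\Pi$. For an RPQ, the tester is also given $(a_1,a_2)$ and tests that this pair is not an answer. Constants hidden in asymptotic notation depend only on the query and the schema.

## 3 Regular Path Queries

**Theorem 3.1.** *If an RPQ is a finite language, then its non-answers are testable with one-sided error using $(1/\varepsilon)^{O(1)}$ queries. If it is infinite, then every tester needs $2^{\Omega(\varepsilon^{-1/3})}$ queries, even with two-sided error.*

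We prove the lower bound in a form that can be reused in Section 5. A *gadget system* consists of a database $C_E$ with two distinguished constants, called *ports*, and databases $C_S,C_T$ with one port each. Each of $C_S,C_T$ may also have its own *global* constant. No fact may contain two different ports or global constants.

Let $G$ be a loop-free multi-digraph with designated sources and targets, and let $d\ge1$. The database $D(G)$ is the sum of one copy of $C_E$ for every edge, $d$ copies of $C_S$ for every source, and $d$ copies of $C_T$ for every target. Ports are identified with the corresponding vertices, global constants are shared, and all other constants are private to their copy. A *route* consists of the copies along a source–target path, together with one copy of $C_S$ at its start and one of $C_T$ at its end.

**Proposition 3.2.** *Fix a gadget system. There is an $\eta>0$ such that for every $K\ge2$ there are $d$, $G^{\rm yes}$ and $G^{\rm no}$ with the following properties.*

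1. *In $G^{\rm yes}$, some vertex set contains all sources, contains no target, and has no outgoing edge.*
2. *Deleting at most an $\eta K^{-3}$-fraction of $D(G^{\rm no})$ leaves all facts of some route present.*
3. *Rename the non-global constants by a random injection into a sufficiently large set. For any algorithm with at most $2^{K/2-3}$ queries, the acceptance probabilities on $D(G^{\rm yes})$ and $D(G^{\rm no})$ differ by less than $1/3$.*

**The graphs.** There are layers $0,\dots,4K$ and *labels* $s_j,t_j$ for $1\le j\le K$. Both $s_j$ and $t_j$ have *level* $j$. Put
$$
\kappa=\frac1{32K^2},\qquad \sigma_j=\frac{2\kappa(K-j)}{1-\kappa(j-1)},\qquad m_i(s_j)=1+i\sigma_j,\qquad m_i(t_j)=1-i\sigma_j .
$$
As $\sigma_j\le4\kappa K$, all masses $m_i(x)$ lie in $[1/2,3/2]$. For $i<4K$, define a matrix $W_i$ on the labels as the sum of the following contributions.

- *Resets.* For all $j$ and all labels $x$ of level above $j$, add $\kappa m_i(x)$ to $W_i(x,s_j)$ and $\kappa m_{i+1}(x)$ to $W_i(t_j,x)$.
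- *Steps.* For $j<K$, add $\kappa/2$ in both directions between $s_j$ and $s_{j+1}$, and between $t_j$ and $t_{j+1}$. In $G^{\rm no}$ only, do the same between $s_K$ and $t_K$.
- *Diagonal.* Choose $W_i(x,x)$ so that row $x$ sums to $m_i(x)$. This entry is positive, since the rest of the row sums to at most $3\kappa K$.

Column $x$ sums to $m_{i+1}(x)$. Indeed, the steps are symmetric, so for $x=s_j$ the column sum exceeds the row sum by
$$
2\kappa(K-j)+\kappa(j-1)\bigl(m_{i+1}(s_j)-m_i(s_j)\bigr)=\sigma_j .
$$
For $x=t_j$ the same computation gives $-\sigma_j$.

Layer $i$ has $n\,m_i(x)$ vertices with label $x$. From each of them to each vertex with label $y$ in layer $i+1$, draw $Z\,W_i(x,y)/(m_i(x)m_{i+1}(y))$ parallel edges. Here $n$ is large, and $n,Z$ make all these numbers integers. All nonzero in-degrees and out-degrees equal $d:=nZ$. The sources are the vertices labelled $s_1$, and the targets are those labelled $t_1$.

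The vertices with labels $s_j$ witness Point 1. For Point 2, pick a starting layer uniformly from $\{0,\dots,2K-1\}$. Follow the labels $s_1,\dots,s_K,t_K,\dots,t_1$, choosing vertices, parallel edges and end copies uniformly. Consecutive classes on this path are joined by at least $n^2Z\kappa/2$ edges, so each gadget copy lies on the random route with probability at most $32K/(n^2Z)$. The number of copies that lose a fact entirely is at most the number of deletions. Thus fewer than $n^2Z/(32K)$ deletions leave a route intact, while $|D(G^{\rm no})|=O(K^2n^2Z)$.

**The game.** The label of a random out-neighbour is given by the stochastic matrix $W_i(x,y)/m_i(x)$, and that of a random in-neighbour by $W_{i-1}(y,x)/m_i(x)$. Both are *admissible* in the following sense. There are labels $r_1,\dots,r_{K-1}$, with $r_j$ of level $j$, such that every row of level $l$ gives mass at least $\kappa$ to each of $r_1,\dots,r_{l-1}$. After subtracting these masses $\kappa$, the row has no mass below level $l-1$ and at most $\kappa$ on level $l-1$. One takes $r_j=s_j$ forwards and $r_j=t_j$ backwards.

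A player grows a tree from a root with a hidden label. In each move she picks a node and an admissible matrix. The node receives a new child, whose label is drawn from the row of the node's label. The new label is announced if and only if it has level 1.

**Lemma 3.3.** *For any player with at most $Q$ moves, the distributions of her view under the root labels $s_K$ and $t_K$ have total variation distance at most $2^{2-K}Q$.*

*Proof.* A *$j$-simulator* answers moves without knowing the root label, but may *abort*. If it is then told a root label $x$ of level at least $j$, it must resume so that its answers as a whole are distributed as in the game with root label $x$. For $2\le j\le K$ we construct a $j$-simulator such that, against every randomized player,
$$
\Pr[\text{abort}]\le 2^{2-j}\,\mathbb E[\text{number of moves received, up to and including an abort}].\tag{1}
$$
The case $j=K$ gives the lemma. The 2-simulator aborts at the first move.

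We pass from $j$ to $j+1$. In an admissible matrix, every row $x$ of level above $j$ can be written as
$$
\kappa(\delta_{r_1}+\dots+\delta_{r_j})+\kappa\,\nu_x+(1-(j+1)\kappa)\,\nu'_x ,
$$
where $\delta_r$ is the point mass at $r$, $\nu_x$ is a distribution on levels at least $j$, and $\nu'_x$ is one on levels above $j$. Declare the root *deep*. A move at a deep node creates a child as follows.

- For each $l<j$, with probability $\kappa$, the child has label $r_l$. Its subtree is played by the rules of the game.
- With probability $2\kappa$, the child is *suspect*. Its subtree is played by a fresh $j$-simulator.
- Otherwise the child is deep.

Each suspect child has a fair coin. Heads means that its label is $r_j$, and tails means that its label is drawn from $\nu_x$. The coin is inspected only when the child's simulator aborts. On heads, that simulator is told $r_j$ and play continues. On tails, the new simulator aborts.

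To resume from a given root label, toss the remaining coins and draw the labels of deep and suspect nodes from the top down. Supply these labels to the inner simulators when they ask. None of these choices was inspected earlier, so they could have been made when the nodes were created. The resulting distribution is therefore that of the game.

The abort probability is half the expected number of inner aborts up to and including the outer one. For each inner simulator, the rest of the process acts as a randomized player, and each move reaches at most one inner simulator. Summing (1) over the inner simulators proves (1) for $j+1$. ∎

In Appendix A we derive Point 3 of Proposition 3.2 from this lemma.

*Proof of Theorem 3.1.* An infinite regular language contains $uv^*w$ for some words $u,v,w$ of length at least two. Let $C_E$ be a path that spells $v$. Let $C_S$ be a path from the global constant $a_1$ that spells $u$, and $C_T$ a path to the global constant $a_2$ that spells $w$. In $D(G^{\rm yes})$ there is no directed walk from $a_1$ to $a_2$, whereas every route makes $(a_1,a_2)$ an answer. Apply Proposition 3.2 with $K=\lfloor(\eta/\varepsilon)^{1/3}\rfloor$.

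For a finite language, simulate two extra facts $\mathsf{Src}(a_1)$ and $\mathsf{Tgt}(a_2)$, each of multiplicity $|D|$. The RPQ becomes a program with one path-shaped goal rule per word, and $\varepsilon$-farness becomes $\varepsilon/3$-farness. This program is reversible, so Theorem 4.1 below applies. ∎

## 4 Monadic Datalog: Upper Bounds

**Theorem 4.1.** *Falsity of every Boolean $\alpha$-acyclic MDLog program is testable with one-sided error using $2^{(1/\varepsilon)^{O(1)}}$ queries. For a reversible program, $(1/\varepsilon)^{O(1)}$ queries suffice.*

### 4.1 Weighted Matches

For a tuple $\bar a$, let $\Delta(\bar a)$ count the pairs of a fact copy and a sequence of distinct positions at which that fact carries $\bar a$. Such a pair can be sampled uniformly with $O(1)$ queries. The sum of $\Delta(\bar a)$ over all tuples is $O(|D|)$.

Fix a join tree for each block. The *weight* of a match $h$ is
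$$
w(h)=\prod_{\alpha}D(h(\alpha))\Big/\prod_{\alpha\alpha'}\Delta(h(\bar z_{\alpha\alpha'})),
$$
where $\alpha$ ranges over the atoms, $\alpha\alpha'$ ranges over the edges of the join tree, and $\bar z_{\alpha\alpha'}$ lists the shared variables.

As in [6], we can sample matches along the join tree. Given a variable $x$ and a constant $a$, root the tree at an atom containing $x$. Sample a pair for $a$, and then a pair for the shared tuple of each further atom. Fail unless each sampled fact fits its atom and the sampled positions are the first occurrences of the relevant variables. This takes $O(1)$ queries and returns each match $h$ with $h(x)=a$ with probability $w(h)/\Delta(a)$. In particular, all matches together have weight $O(|D|)$.

**Lemma 4.2.** *Assign a set $Y_x$ of constants to each variable $x$ of a block. Let $H$ consist of the matches with $h(x)\in Y_x$ for all $x$, and let $0<\eta\le1$. If $w(H)\le\eta^\ell|D|$, then $O(\eta|D|)$ deletions destroy all matches in $H$.*

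*Proof.* The *candidates* for an atom are initially the facts that fit it and respect the sets $Y_x$. Root the join tree and process it bottom-up, always using the original multiplicities. At a non-root atom, call a value $\bar a$ of the variables shared with the parent *light* if the remaining candidates with this value have total multiplicity below $\eta\Delta(\bar a)$. Delete those candidates from the database. Strike the parent's candidates with a light value from its candidate list. This costs $O(\eta|D|)$ deletions in total.

By induction, each remaining candidate $f$ at the root extends to matches in $H$ of total weight at least $D(f)\eta^{\ell-1}$. These candidates thus have total multiplicity at most $\eta|D|$, and we delete them too. If a match in $H$ survived, then, going bottom-up, none of its facts would have been struck. Its root fact would then have been deleted. ∎

### 4.2 Evaluating One Stratum

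Suppose each IDB relation $P$ is interpreted by a set $X_P$. A *violation* is a rule together with a match of its block under which the IDB atoms of the body hold and the head does not. Its weight is the weight of the match.

**Lemma 4.3.** *Fix a set $\Sigma$ of $\alpha$-acyclic rules with unary heads, and call the head relations active. Assume that each body has at most one active atom, and that the rules with such an atom are closed under reversal. Let the inactive IDB relations be given by membership oracles. For $\gamma\in\{1/2,1/3,\dots\}$ there are random sets $X_P$, for active $P$, such that*

1. *$P(a)$ is derivable by $\Sigma$ whenever $a\in X_P$;*
2. *the violations of $\Sigma$ have expected total weight $O(\sqrt\gamma\,|D|)$;*
3. *a membership test takes $O(\gamma^{-3})$ queries and oracle calls.*

*Proof.* Consider the following walk on *states* $z=(P,a)$, with $P$ active and $a\in\mathsf{adom}(D)$. Before each step, it stops with probability $\gamma$. Otherwise it picks one of the $r$ rules of $\Sigma$ uniformly. If the head is $P(x)$, it tries to sample a match $h$ with $h(x)=a$ and checks the inactive atoms. If anything fails, the walk stays at $z$. If not, it moves to $(P',h(y))$ when the body has an active atom $P'(y)$, and it *succeeds* when the body has none.

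Write $\Delta(z)=\Delta(a)$. A step moves to $z'$ with probability $c(z,z')/(r\Delta(z))$ and succeeds with probability $e(z)/(r\Delta(z))$, where $c(z,z')$ and $e(z)$ are the total weights of the responsible pairs of a rule and a match. Closure under reversal gives $c(z,z')=c(z',z)$. The probability $u(z)$ of eventual success satisfies
$$
\frac{\gamma r}{1-\gamma}\,\Delta(z)u(z)=\sum_{z'}c(z,z')\bigl(u(z')-u(z)\bigr)+e(z)\bigl(1-u(z)\bigr).
$$
Multiply by $1-u(z)$, sum over $z$, and use symmetry. This yields
$$
\frac12\sum_{z,z'}c(z,z')\bigl(u(z)-u(z')\bigr)^2+\sum_ze(z)\bigl(1-u(z)\bigr)^2=O(\gamma|D|).
$$
The coefficients $c$ and $e$ sum to $O(|D|)$, so Cauchy–Schwarz gives
$$
\sum_{z,z'}c(z,z')\,|u(z)-u(z')|+\sum_ze(z)\bigl(1-u(z)\bigr)=O(\sqrt\gamma\,|D|).\tag{2}
$$

Let $\hat u(z)$ be the success frequency of $1/\gamma$ independent walks from $z$, each cut off after $\gamma^{-2}$ steps. Then $\mathbb E|\hat u(z)-u(z)|=O(\sqrt\gamma)$. Each estimate is computed when first needed and is then stored. Draw one threshold $\theta$ uniformly from $(0,1)$, and put $a\in X_P$ if $\hat u(P,a)>\theta$.

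A successful walk is a derivation, which proves Point 1. Point 3 is immediate. The pairs counted by $c(z,z')$ are violations with probability at most $|u(z)-u(z')|+O(\sqrt\gamma)$. Those counted by $e(z)$ are violations with probability at most $1-u(z)+O(\sqrt\gamma)$. Point 2 follows from (2). ∎

### 4.3 The Testers

*Proof of Theorem 4.1.* Replace the head of each goal rule by $G(x)$, where $x$ is a body variable and $G$ is a new relation, of top rank in the reversible case. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$.

Suppose that $D$ is $\varepsilon$-far and that an interpretation $X$ has violations of total weight at most $\eta^\ell|D|$. By Lemma 4.2, at most $\varepsilon|D|/2$ deletions remove all violations. Afterwards $X$ contains every derivable atom, so also deleting the facts that meet $X_G$ falsifies $\Pi$. Hence
$$
\sum_{a\in X_G}\Delta(a)\ge\varepsilon|D|/2.\tag{3}
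$$

For a reversible program, apply Lemma 4.3 rank by rank, with $\gamma$ a sufficiently small multiple of $\eta^{2\ell}$. By Markov's inequality, the bound on violations holds with probability $9/10$. The tester samples $O(1/\varepsilon)$ constants with probability proportional to $\Delta$, and rejects if one of them lies in $X_G$. It rejects only if $\Pi$ is true. By (3), it rejects an $\varepsilon$-far database with probability at least $2/3$. There are constantly many ranks, so the cost is polynomial.

For an arbitrary program, we choose a cheap stage of the evaluation, extending the layer argument of [1, Section 4.3]. Let $\Sigma$ be $\Pi$ with its head relations replaced by fresh copies, so that no body has an active atom. Start from $X^0=\emptyset$. Obtain $X^{t+1}$ by adding to $X^t$ the sets that Lemma 4.3 produces from the oracles $X^t$.

A violation of $X^t$ is either a violation in this application of the lemma, or has its head in $X^{t+1}\setminus X^t$. For a given rule and match, the latter happens for at most one $t$. With $L=1/\gamma$, the least violation weight among $X^0,\dots,X^{L-1}$ therefore has expectation $O(|D|/L+\sqrt\gamma|D|)$. So if $D$ is $\varepsilon$-far, then with probability $9/10$ inequality (3) holds for some $X^t$, and hence for $X^L$. Sample as before. A membership test for $X^L$ costs $\gamma^{-O(L)}$ queries. ∎

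## 5 Monadic Datalog: Lower Bounds

**Theorem 5.1.** *Let $\Pi$ be a Boolean $\alpha$-acyclic MDLog program that is not equivalent to a reversible program. There is a $\delta>0$ such that, for all small $\varepsilon$, testing falsity of $\Pi$ with one-sided error needs $2^{\varepsilon^{-\delta}}$ queries.*

A program is *connected* if all its blocks are connected. The next lemma is proved in Appendix B.

**Lemma 5.2.** *One can compute connected programs $\Pi_1,\dots,\Pi_p$ whose conjunction is equivalent to $\Pi$, such that testers with one-sided error for $\Pi$ yield such testers for each $\Pi_i$. The number of queries and $\varepsilon$ change only by constant factors.*

Until the proof of Theorem 5.1, we assume that $\Pi$ is connected.

**Networks.** A *network* $N$ has finitely many nodes and a finite multiset of *constraints* $\beta(\bar v)$. Here $\beta$ is a block and $\bar v$ assigns a node to each of its variables. Let $D_N$ be the sum of these instantiated blocks. Conversely, let $N_D$ be the network on $\mathsf{adom}(D)$ whose constraints are all matches.

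Cycles are taken in the incidence multigraph of nodes and constraints, and their length is their number of constraints. A *tree* is a connected network without cycles. A tree $T$ is *true* if $D_T\models\Pi$, and *false* otherwise. We have $D\models\Pi$ if and only if a true tree maps homomorphically to $N_D$. For the forward direction, take one constraint for each rule application in a derivation, glued at the head variables.

**Colours.** For rooted trees, let $T\oplus T'$ be the result of identifying their roots. Write $T\preceq T'$ if $T'\oplus S$ is true whenever $T\oplus S$ is true. Gluing is monotone for this preorder, and $T\oplus T$ is equivalent to $T$.

There are finitely many equivalence classes. This is because $\Pi$ is definable in monadic second-order logic (MSO), and MSO types of a fixed quantifier rank compose under gluing [13]. Let $B$ be the set of maximal classes of false rooted trees. We call its elements *colours*, and fix a representative $F_b$ of each colour $b$.

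Let $R_\beta$ consist of the tuples $\bar b$ such that gluing $F_{b_i}$ to the $i$-th variable of $\beta$, for all $i$, gives a false tree. A *solution* of a network is a colouring of its nodes that sends every constraint $\beta(\bar v)$ into $R_\beta$. A *support* assigns a nonempty set $\mu(v)\subseteq B$ to every node so that, for each constraint $\beta(\bar v)$, the relation $R_\beta\cap\prod_i\mu(v_i)$ projects onto every $\mu(v_i)$. Appendix B contains the proof of the following.

**Lemma 5.3.**

1. *A tree is false if and only if it has a solution. Every solution of $F_b$ gives its root the colour $b$.*
2. *A network has a support if and only if no true tree maps to it.*
3. *If $N$ has a solution and no cycle of length at most $\ell$, then $D_N\not\models\Pi$.*

**Certificates.** Let $\lambda$ assign sets of colours to nodes. A constraint $\beta(\bar v)$ *links* $(v_i,A)$ and $(v_j,A')$ under $\lambda$ if
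$$
b_i\in A\iff b_j\in A'\qquad\text{for all }\bar b\in R_\beta\cap\textstyle\prod_l\lambda(v_l).
$$
We allow $i=j$. Links persist when $\lambda$ shrinks.

**Definition 5.4.** A *$k$-certificate* assigns to each node $v$ families $\mathcal E_0(v)\subseteq\dots\subseteq\mathcal E_k(v)$ of *excluded* subsets of $B$, with $\emptyset\in\mathcal E_0(v)$. Writing $\lambda_t(v)=B\setminus\bigcup\mathcal E_t(v)$, we require that

1. $\lambda_k(v)\ne\emptyset$ for all $v$, and
2. for $t<k$, if $(v,A)$ and $(v',A')$ are linked under $\lambda_t$, then $A\in\mathcal E_{t+1}(v)$ if and only if $A'\in\mathcal E_{t+1}(v')$.

We call $\Pi$ *tame* if, for some $k$, every network with a $k$-certificate has a support.

Certificates and supports pull back along homomorphisms. A support $\mu$ gives certificates of every length, by excluding the sets disjoint from $\mu(v)$. Moreover, in any certificate and for any constraint $\beta(\bar v)$,
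$$
\text{each } b\in\lambda_{t+1}(v_i)\text{ is the $i$-th entry of a tuple in }R_\beta\cap\textstyle\prod_l\lambda_t(v_l),\tag{4}
$$
since otherwise $(v_i,\{b\})$ would be linked to $(v_i,\emptyset)$.

**Lemma 5.5.** *A tame program is equivalent to a reversible one.*

*Proof.* Let $k\ge1$ witness tameness. For $1\le t\le k$, take the rules
$$
\begin{aligned}
X_{t,\emptyset}(x_i)&\leftarrow\beta(\bar x),\\
X_{t,A}(x_i)&\leftarrow X_{t,A'}(x_j)\wedge\beta(\bar x)\wedge\textstyle\bigwedge_l\bigwedge_{b\notin\lambda(x_l)}Y_{t-1,b}(x_l),\\
Y_{t,b}(x)&\leftarrow X_{t,A}(x)\qquad(b\in A).
\end{aligned}
$$
The second rule is included whenever $\beta(\bar x)$ links $(x_i,A)$ and $(x_j,A')$ under $\lambda$, where for $t=1$ only $\lambda\equiv B$ is used. Add the rule $\mathsf{goal}()\leftarrow\bigwedge_{b\in B}Y_{k,b}(x)$. Giving $X_{t,A}$ rank $2t-1$ and $Y_{t,b}$ rank $2t$ shows that this program is reversible.

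The program computes the least families on $N_D$ that satisfy Condition 2 of Definition 5.4. It is therefore false exactly when $N_D$ has a $k$-certificate. By tameness, this holds exactly when $N_D$ has a support. By Lemma 5.3, that is equivalent to $D\not\models\Pi$. ∎

**Two sources of hardness.** A tree with two marked nodes defines the relation consisting of the colour pairs that its solutions give to these nodes. Such relations form a finite monoid $\mathcal M$ under composition. A *one-way gadget* is an idempotent $E\in\mathcal M$ together with colours $a,b$ such that $(a,a),(b,b),(a,b)\in E$ and $(b,a)\notin E$.

**Lemma 5.6.** *If $\Pi$ has a one-way gadget, then every tester for its falsity needs $2^{\Omega(\varepsilon^{-1/3})}$ queries.*

*Proof.* Let $C_E$ be the database of a chain of $\ell+1$ trees that define $E$. The marked nodes of each tree are distinct, as $a\ne b$. Let $C_S$ and $C_T$ be the databases of $F_b$ and $F_a$.

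The network underlying $D(G^{\rm yes})$ has no cycle of length at most $\ell$. It has a solution that gives colour $b$ to the set from Point 1 of Proposition 3.2, and colour $a$ to all other vertices. Thus $D(G^{\rm yes})\not\models\Pi$ by Lemma 5.3. Every route is a tree without a solution, and so is true. Proposition 3.2 gives the bound. ∎

A *junction* is a node that lies in at least two constraints. The next lemma says that, without one-way gadgets, a long certificate rules out all true trees of subexponential size. We prove it in Appendix B, by splitting the tree along a heavy path and applying Simon's factorization theorem to that path.

**Lemma 5.7.** *If $\Pi$ has no one-way gadget, then there is an integer $c\ge1$ such that, for all $h\ge0$, every tree with a $c(h+1)$-certificate and fewer than $2^h$ junctions has a solution.*

**Lemma 5.8.** *If $\Pi$ is not tame and has no one-way gadget, then it satisfies the conclusion of Theorem 5.1.*

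*Proof.* Fix a large $k$ and a network with a $k$-certificate but no support.

*Step 1: a small network.* Identify nodes with the same sequence $(\mathcal E_t(v))_{t\le k}$, and drop duplicate constraints. The resulting network $U$ still has a $k$-certificate and no support. A sequence is determined by the time at which each subset of $B$ is first excluded, so $U$ has at most $(k+2)^{2^{|B|}}$ nodes. Let $p=k^{O(1)}$ bound its numbers of nodes and constraints.

*Step 2: a far database without short cycles.* Replace each node of $U$ by $n$ copies. Replace each constraint by $dn$ random constraints, choosing for every position an independent uniform copy of its node. Let $q=2^{-\rho\ell|B|}$.

Consider an assignment of nonempty sets of colours to the new nodes. Give each node of $U$ the most frequent set among its copies. This is not a support, so it fails at some constraint. Each random copy of that constraint receives the same sets with probability at least $q$. By the Chernoff bound, the assignment fails at $qdn/2$ or more constraints, except with probability $e^{-qdn/8}$. There are at most $2^{|B|pn}$ assignments. For large $d$, this therefore holds for all of them simultaneously, with probability tending to one as $n$ grows.

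For any fixed $g$, the expected number of cycles of length at most $g$ is bounded independently of $n$. Taking $n$ large and deleting one constraint from each such cycle, we obtain a network $N$ with three properties. It maps to $U$. It has no cycle of length at most $g$. It has no support even after fewer than $qdn/4$ further constraints are removed.

We have $|D_N|\le\ell pdn$, and the number of constraints that lose a fact entirely is at most the number of deletions. By Lemma 5.3, $D_N$ is thus $\varepsilon_k$-far from falsifying $\Pi$, where $\varepsilon_k=q/(5\ell p)\ge k^{-O(1)}$.

*Step 3: the tester must accept.* Suppose that a tester with one-sided error makes $Q$ queries, where $2\rho Q<2^{\lfloor k/c\rfloor-1}$. Take $g=2\rho Q+3$. Fix a transcript that has positive probability on $D_N$, and let $X$ be the set of at most $\rho Q$ constants in it. Let $F$ consist of all constraints of $N$ that meet $X$.

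The network $F$ has no cycle. A shortest cycle would have more than $2|X|+3$ constraints, so three of them would share a node of $X$. Two of these would be non-consecutive, giving a shorter cycle.

Root the components of $F$ at nodes. Every junction outside $X$ has a child constraint, and this constraint has a child node in $X$. So $F$ has at most $2|X|$ junctions. By Lemmas 5.7 and 5.3, all components of $F$ are false.

Obtain $D'$ from $D_F$ as follows. For each relation that has fewer fact copies than in $D_N$, add one fact on fresh distinct constants, with the missing multiplicity. Such a fact maps homomorphically into a block that occurs in $U$, and this block is false by Lemma 5.7 with $h=0$. As $\Pi$ is connected, $D'\not\models\Pi$.

The databases $D'$ and $D_N$ agree on all facts that meet $X$, and on the size of every relation. Hence the transcript also has positive probability on $D'$, and the tester cannot reject after it. So the tester always accepts $D_N$. For a given $\varepsilon$, choosing $k=\varepsilon^{-\Omega(1)}$ with $\varepsilon_k\ge\varepsilon$ proves the lemma. ∎

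*Proof of Theorem 5.1.* A conjunction of reversible programs is equivalent to a reversible program. To see this, rename their IDB relations apart, replace the goal heads of the $i$-th program by atoms $G_i(x)$ of a new top rank, and add $\mathsf{goal}()\leftarrow\bigwedge_iG_i(x_i)$. By Lemma 5.5, some program $\Pi_i$ from Lemma 5.2 is therefore not tame. Lemma 5.6 or Lemma 5.8 gives the lower bound for $\Pi_i$, and Lemma 5.2 transfers it to $\Pi$. ∎

Together with Theorem 4.1, this argument shows that $\Pi$ has a reversible equivalent if and only if every $\Pi_i$ is tame. The following lemma, proved in Appendix B, thus completes the proof of Theorem 1.1.

**Lemma 5.9.** *Tameness of connected programs is decidable.*

## 6 Conclusion

For Boolean $\alpha$-acyclic monadic Datalog and one-sided error, polynomial testability coincides with reversibility of the recursion, up to equivalence. All other programs in the class have complexity exponential in a power of $1/\varepsilon$.

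We have not determined this power. It would be interesting to know whether the exponent $1/3$ in Theorem 3.1 can be raised to $1$. Lemma 5.8 is the only lower bound that relies on one-sided error, and we do not know whether two-sided error helps for the programs it covers. Finally, the dichotomy concerns Boolean programs. Beyond Theorem 3.1, queries with an answer candidate remain to be classified.

## A Proofs for Section 3

*Proof of Point 3 of Proposition 3.2.* Let the algorithm make $Q\le2^{K/2-3}$ queries. We give it extra information. Whenever a fact copy is returned, we reveal the gadget copy it comes from, the layers of the ports, and the labels of ports of level 1. If the set of names is large, the algorithm has negligible probability of naming an unrevealed constant of the database.

A query that mentions a revealed private constant can be answered from its gadget copy. A query that mentions two different vertices or global constants has no completion. Every other query mentions one vertex, one global constant, or no constant. Since degrees are uniform, its number of completions follows from the revealed information and is the same for both graphs.

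To sample a completion, first choose the kind of gadget and the fact within it, with known probabilities. It then remains to draw one of the following:

- a uniform in-edge, out-edge or end copy at a revealed vertex;
- a uniform source or target, followed by an end copy at it;
- a uniform vertex of a layer other than the last, followed by a uniform out-edge.

Given its layer and label, each drawn vertex is uniform in a class of size at least $n/2$. So no vertex or copy is drawn twice, except with probability $O(Q^2/n)$. Up to an arbitrarily small error, the algorithm is therefore a player with at most $Q$ moves who may also create new roots. The root labels have the same distribution for both graphs.

The matrices of the two graphs differ only in the rows of level $K$, and there only in how mass is divided between $s_K$ and $t_K$. Consider the hybrid games that use $G^{\rm no}$ for the first $i$ moves and $G^{\rm yes}$ afterwards. Two consecutive hybrids can be coupled up to the move in which they differ, so that the two labels of the new child are equal or both have level $K$.

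Condition on these labels and on the past. Everything outside the child's subtree now acts as a randomized player for that subtree. By Lemma 3.3, the acceptance probabilities differ by at most $2^{2-K}Q$. Summing over the hybrids gives $2^{2-K}Q^2\le1/16$. ∎

## B Proofs for Section 5

*Proof of Lemma 5.2.* Let $\mathcal C$ be the set of connected components of rule bodies that contain no head variable. Consider the sets $S\subseteq\mathcal C$ such that no goal rule has all its components in $S$. The program $\Pi_S$ keeps the non-goal rules whose $\mathcal C$-components all lie in $S$, with these components erased. Its goal rules are $\mathsf{goal}()\leftarrow\varphi$ for $\varphi\in\mathcal C\setminus S$. IDB relations without rules are empty. Each $\Pi_S$ is connected and $\alpha$-acyclic.

If $D\not\models\Pi$, let $S$ consist of the components that hold in the least model of $\Pi$. That model shows $D\not\models\Pi_S$. Conversely, if $D\not\models\Pi_S$, then the least model of $\Pi_S$ satisfies no component outside $S$. It is therefore closed under the rules of $\Pi$, and $D\not\models\Pi$. So $\Pi$ is equivalent to the conjunction of the programs $\Pi_S$.

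Choose a minimal subfamily $\Pi_1,\dots,\Pi_p$ with this property. This is effective because containment of MDLog programs is decidable [7]. By minimality, some database $D_i$ falsifies $\Pi_i$ and satisfies all the others.

Given an input $D$ for $\Pi_i$, add a disjoint copy of $D_i$ with all multiplicities multiplied by $|D|$. Each query to the sum can be answered with $O(1)$ queries to $D$. If $D\not\models\Pi_i$, then by connectedness the sum falsifies $\Pi_i$, and hence $\Pi$. If $D$ is $\varepsilon$-far from falsifying $\Pi_i$, then $\varepsilon|D|$ deletions leave $\Pi_i$ true and keep every fact of $D_i$. The sum is thus $\varepsilon/(1+|D_i|)$-far from falsifying $\Pi$. ∎

In a rooted tree, a *branch at $v$* consists of a child constraint of $v$ and everything below that constraint. We regard it as rooted at $v$.

*Proof of Lemma 5.3.* **Point 1.** Let $T$ be false, and visit its nodes in turn. The current tree, rooted at the current node $v$, lies below some $F_b$ in $\preceq$. Gluing $F_b$ at $v$ keeps it false, since $F_b\oplus F_b$ is false. Do so, and give $v$ the colour $b$. The final tree is false and contains each constraint together with the representatives of its colours. Hence the colouring is a solution.

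Conversely, let $h$ be a solution of a rooted tree. We show bottom-up that the subtree at $v$ lies below $F_{h(v)}$. In a branch at $v$, replace the subtree at each child node $u$ by $F_{h(u)}$, and glue $F_{h(v)}$ at $v$. The result is false, and it lies above both the branch and $F_{h(v)}$. By maximality, it is equivalent to $F_{h(v)}$. Thus every branch at $v$ lies below $F_{h(v)}$, and so does their gluing. In particular, the whole tree is false. For the tree $F_b$, maximality gives $h(\mathrm{root})=b$.

**Point 2.** Given a support of $N$, any tree that maps to $N$ can be coloured greedily, and so is false.

For the converse, let $\mu(v)$ consist of the colours that extend to a solution of every rooted tree mapping to $(N,v)$. Gluing finitely many such trees gives one tree $T_v$ whose root can take exactly the colours in $\mu(v)$. It is false, so $\mu(v)\ne\emptyset$. For a constraint $\beta(\bar v)$, glue $T_{v_i}$ to the $i$-th variable of a copy of $\beta$, for all $i$. This tree maps to $N$, so each colour in $\mu(v_i)$ extends to it. Hence $\mu$ is a support.

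**Point 3.** Let $h$ be a solution of $N$, and let $\beta(\bar v)$ be a match in $D_N$. Its facts come from a connected set of at most $\ell$ constraints, which form a tree. Glue $F_{h(u)}$ to every node $u$ of this tree. The result has a solution, so it is false. The database of $\beta$ with the trees $F_{h(v_i)}$ attached maps homomorphically to the database of this false tree. Therefore $h(\bar v)\in R_\beta$. So $h$ gives a solution of $N_{D_N}$, and no true tree maps to that network. ∎

For Lemma 5.7, we first treat paths. Take a network with a $k$-certificate and a path $v_0,\dots,v_n$ in it, with one constraint between each two consecutive nodes. Let $R_1,\dots,R_n\in\mathcal M$ and $t_0$ satisfy the following hypothesis: every tuple that is allowed by the $i$-th constraint and lies within $\lambda_{t_0}$ gives $(v_{i-1},v_i)$ a pair of colours in $R_i$.

A *run* of a segment of the path is a colouring of its nodes whose consecutive pairs lie in the relations $R_i$. The segment *settles in $s$ rounds* if the following holds whenever $t_0\le t\le k-s$. For each node $v$ of the segment, every colour in $\lambda_{t+s}(v)$ extends to a run whose two end colours lie in $\lambda_t$.

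**Lemma B.1.** *If $\Pi$ has no one-way gadget, then every such path settles in $c$ rounds, where $c\ge1$ depends only on $\Pi$.*

*Proof.* By Simon's theorem [14], the word $R_1\cdots R_n$ has a factorization tree of height bounded in terms of $|\mathcal M|$, in which each inner node either has two children or has children that all evaluate to the same idempotent. We use induction on the height.

A single constraint settles in one round, by (4). The concatenation of two segments that settle in $s$ rounds settles in $2s$ rounds: first extend a colour within its own half, and then extend the middle colour through the other half.

Now let a segment have $m\ge3$ parts, each settling in $s$ rounds and evaluating to the idempotent $E$. Let $u_0,\dots,u_m$ be the endpoints of the parts. We show that the segment settles in $3s+1$ rounds.

Call a colour $b$ a *loop* if $(b,b)\in E$. The relation $E$ is transitive, and it is symmetric on loops because there is no one-way gadget. So it is an equivalence relation on loops.

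Every colour $b$ with an $E$-predecessor and an $E$-successor is a loop. Indeed, by idempotence each pair in $E$ is joined by arbitrarily long $E$-walks, and hence by a walk through a loop. So there are loops $a,a'$ with $(a,b),(b,a')\in E$. Then $(a,a')\in E$, hence $(a',a)\in E$, and hence $(b,b)\in E$.

For $0<i<m$, every colour in $\lambda_{t+s}(u_i)$ has a predecessor in $\lambda_t(u_{i-1})$ and a successor in $\lambda_t(u_{i+1})$. It is therefore a loop. Consequently, in each part between $u_1$ and $u_{m-1}$, every colour in $\lambda_{t+2s}(v)$ lies on a run whose ends are equivalent loops. If two such runs meet, or are joined by a pair in some $R_l$, they can be spliced, so their ends lie in the same class. This assigns a well-defined class to every colour in $\lambda_{t+2s}(v)$. At a node $u_i$, it is the class of the colour itself.

For a class $C$, let $A_v$ be the set of colours in $\lambda_{t+2s}(v)$ to which $C$ is assigned. By splicing and the hypothesis on the relations $R_l$, the pairs $(v,A_v)$ for consecutive nodes are linked under $\lambda_{t+2s}$. So if $A_{u_1}$ or $A_{u_{m-1}}$ is empty, then all the sets $A_v$ are excluded at time $t+2s+1$.

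It follows that each $b\in\lambda_{t+2s+1}(u_i)$, for $0<i<m$, is equivalent to a colour in $\lambda_{t+2s}(u_1)$ and to a colour in $\lambda_{t+2s}(u_{m-1})$. Thus $b$ has an $E$-predecessor in $\lambda_t(u_0)$ and an $E$-successor in $\lambda_t(u_m)$. Since $E^i=E^{m-i}=E$, it extends to the required run.

Finally, any colour in $\lambda_{t+3s+1}(v)$ extends within its own part to end colours in $\lambda_{t+2s+1}$, and from there outwards. ∎

*Proof of Lemma 5.7.* Take $c$ from Lemma B.1. We prove the following by induction on $h$. If a rooted tree has fewer than $2^h$ junctions other than its root $v_0$, then every colour in $\lambda_{c(h+1)}(v_0)$ extends to a solution. For $h=0$, this follows from (4).

Let $h\ge1$. Call a branch *heavy* if it has at least $2^{h-1}$ junctions other than its root, and *light* otherwise. By induction, every colour in $\lambda_{ch}(v)$ extends to each light branch at $v$. If no branch is heavy, we are done.

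Otherwise the heavy branches are nested, since two incomparable ones would together contain $2^h$ junctions. Their top constraints thus form a path $v_0,\dots,v_n$, where $v_n$ is any child node of the last one. The rest of the tree consists of light branches attached to these constraints.

Let $R_i\in\mathcal M$ be defined by the $i$-th constraint together with the light branches at its nodes, with $v_{i-1}$ and $v_i$ marked. The hypothesis of Lemma B.1 holds for $t_0=ch$. So every colour in $\lambda_{ch+c}(v_0)$ extends to a run, and every run extends to a solution of the tree. ∎

*Proof of Lemma 5.9.* Rooted trees are generated from a single node by gluing and by attaching trees to a block. We can therefore compute representatives of their MSO types by a finite closure process. From these we compute $\preceq$, the colours, and the relations $R_\beta$. By Lemma 5.3, $\Pi$ is tame if and only if, for some $k$, no true tree has a $k$-certificate.

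We use the following theorem of Blumensath, Otto and Weyer [3]. Given an MSO formula $\varphi(X,x)$ that is positive in $X$, it is decidable whether its least fixed point is reached within a uniformly bounded number of iterations on all labelled trees.

Encode our trees as finite labelled trees of degree at most three, with one element for each pair $(v,b)$ of a node and a colour. The codes of true trees form an MSO-definable class of trees. Read $X$ as a set of such pairs, and put $\lambda_X(v)=\{b:(v,b)\notin X\}$. Let $\varphi(X,(v,b))$ say that the structure encodes a true tree and that at least one of the following holds:

- some set $\lambda_X(v')$ is empty;
- for some $A\ni b$, a chain of links under $\lambda_X$ joins $(v,A)$ to a pair $(v',\emptyset)$.

This is expressible in MSO, positively in $X$.

The iteration computes the least families satisfying Condition 2 of Definition 5.4, until some node has no colour left. One step later, it contains all pairs. On a true tree some node does lose all its colours, since otherwise the fixed point would be a support by (4). Hence $\varphi$ is bounded if and only if $\Pi$ is tame. ∎
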